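# Sharp Limits of Learned Optimization for Support Vector Machines on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer is tuned to a distribution of problems, so worst-case lower bounds do not say how much it can gain. We determine the possible gain on a Gaussian model of a benchmark for learned mirror descent (LMD): training a hinge-loss support vector machine (SVM) on $n$ random samples. We let $n\to\infty$, with the number of iterations $N$ fixed and the ratio of dimension to sample size tending to a sufficiently small $\delta>0$. Among all methods that make $o(n)$ parallel products with the data matrix and its transpose per iteration, the best suboptimality attainable with high probability is of order
$$\frac{\delta^{\,2-2^{-N}}}{\big(1+(N-\log_2\log(1/\delta))_+\big)^3}.$$
The implied constants depend only on the separation of the two classes. For $N\le\log_2\log(1/\delta)+O(1)$, this order is attained by mirror descent with unit step-size, started at the population minimizer. Its mirror potential is an average of training objectives, which is an input-convex neural network (ICNN) with one hidden layer. For larger $N$, the order is attained by a message passing method.

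## 1. Introduction

Learning-to-optimize uses sample problems to design a solver that performs well after a prescribed number of iterations. Tan, Mukherjee, Tang and Schönlieb [1] do this within mirror descent (MD),
$$x_{k+1}=\nabla\Psi^*\big(\nabla\Psi(x_k)-t_k\nabla f(x_k)\big),\tag{1.1}$$
by training an ICNN for $\Psi$, a second network for $\Psi^*$, and the step-sizes $t_k$. One of their benchmarks is the SVM problem
$$\min_{\mathbf w,\mathbf b}\ \tfrac12\|\mathbf w\|^2+\sum_{i=1}^n\big(1-y_i(\mathbf w^\top\phi_i+\mathbf b)\big)_+ ,\tag{1.2}$$
where each instance uses a new random sample $(\phi_i,y_i)_{i\le n}$ and a standard Gaussian starting point. They observe substantial acceleration and ask what the best mirror map for a given problem class is. Their guarantees, and those of the accelerated and stochastic versions [2, 3], are upper bounds for generic convex objectives. They do not indicate how much better a different network, or a different algorithm, could be.

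We answer this for (1.2) when the two classes are Gaussian. The difficulty is that a learned method may know the data distribution exactly. A lower bound can therefore exploit only the sampling fluctuations of the instance.

Saha et al. [4] proved worst-case SVM lower bounds for bundle-type solvers, and Hough and Vavasis [5] studied the data-dependent complexity of first-order SVM solvers. Pedregosa and Scieur [6] found average-case optimal methods for quadratics, and Braverman et al. [7] proved matrix-vector lower bounds for least squares. The closest lower bounds we know are those of Celentano et al. [8] and Montanari and Wu [9]. They show that approximate message passing minimizes the error in *estimating a planted signal* among Lipschitz first-order iterations. We instead bound the *optimization error* on a nonsmooth objective, for arbitrary measurable methods, uniformly in the horizon and the aspect ratio.

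On the algorithmic side, the use of a related empirical risk as a mirror potential is known as statistical preconditioning. It was developed for smooth losses by Shamir et al. [10] and Hendrikx et al. [11]. Exponents of the form $1-2^{-k}$ occur in upper bounds for multi-step estimators with nonsmooth losses [13, 14, 15], which extend Bahadur's representation of quantiles [12]. The $\log\log n$ lower bound of Yao and Yao [16] for searching a random table is a one-dimensional relative of our first regime.

### 1.1. Contributions

Put $N_\delta=\lceil\log_2\log(1/\delta)\rceil$ and, for $N\ge0$,
$$R_N(\delta)=\frac{\delta^{\,2-2^{-N}}}{(1+(N-N_\delta)_+)^3}.$$
The following results hold in the model of Section 2, for small $\delta$ and fixed $N$, with probability tending to one as $n\to\infty$.

1. Every $N$-round method has suboptimality at least $cR_N(\delta)$ (Theorem 3.3). This covers LMD with any networks and any step-sizes. A method that begins with a subgradient evaluation at a standard Gaussian point, as in [1], has suboptimality at least $cR_{N-1}(\delta)$ (Theorem 3.5).
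2. For $N\le N_\delta+O(1)$, MD with the population risk as potential attains these two bounds, from the population minimizer and from a Gaussian point respectively. It tolerates a dual error of order $\delta$ per step (Theorem 4.1). An ICNN built from $\lceil\delta^{-1}\log(1/\delta)\rceil$ training problems does equally well (Corollary 4.2).
3. The order $R_N(\delta)$ is attained for every $N$ with one product by the data matrix and one by its transpose per round (Theorem 5.1).

Thus about $\log_2\log(1/\delta)$ iterations reach accuracy of order $\delta^2$. After that, the optimal error decays as the inverse cube of the number of further iterations.

Section 2 sets up the model and the Gaussian tools. Section 3 proves the lower bounds. Section 4 treats mirror descent, and Section 5 treats long horizons.

## 2. Background

Fix $m>0$. The samples are independent, $y_i$ is a uniform sign, and $\phi_i\sim N(y_ime_1,I_{d+1})$ given $y_i$. Write $x=(\theta,w)\in\mathbb R^2\times\mathbb R^d$, where $\mathbf w=(\theta_1,w)$ and $\mathbf b=\theta_2$. The vector of margins $y_i(\mathbf w^\top\phi_i+\mathbf b)$ is then
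$$Ax=\mathsf S\theta+Gw .$$
Here $G\in\mathbb R^{n\times d}$ is standard Gaussian and independent of $\mathsf S\in\mathbb R^{n\times2}$. The rows of $\mathsf S$ are independent copies of $S=(m+Z_0,Y)$, where $Y$ is a uniform sign. The symbols $Z_0,Z,Z'$ always denote independent standard Gaussians.

Scalar functions act coordinatewise, $\mathbb E_n$ is the average of the $n$ coordinates, and $\|u\|_n^2=\mathbb E_nu^2$. Let $\ell(t)=(1-t)_+$ and $\varphi_b(t)=\min\{b,\ell(t)\}$. The objective (1.2) divided by $n$, and the population risk, are
$$f(x)=f_0(x)+\frac{\theta_1^2+\|w\|^2}{2n},\qquad f_0(x)=\mathbb E_n\ell(Ax),\qquad F(x)=\mathbb Ef_0(x).$$
We use the subgradient $\nabla f_0(x)=-A^\top\alpha(x)/n$, where $\alpha(x)=\mathbf 1\{Ax<1\}$.

Throughout, $n\to\infty$ and $d/n\to\delta\in(0,\delta_0]$, with $\delta$ and $N\ge1$ fixed. The symbol $o(1)$ refers to convergence in probability, and "w.h.p." means with probability tending to one. Unless stated otherwise, the positive constants $c,C,\delta_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$. In particular they do not depend on $N$ or $\delta$.

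**Definition 2.1 ($N$-round method).** In each of $N$ rounds, the method chooses at most $q=o(n)$ vectors $x$ and receives the products $Ax$. It then chooses at most $q$ vectors $u$ and receives the products $A^\top u$. After the last round it outputs $\hat x$. Each choice is a measurable function of earlier answers and of random numbers independent of $A$.

One round with $q=1$ supplies $f(x)$ and $\nabla f(x)$. The definition therefore includes $N$ steps of LMD, whether or not its two maps are consistent. It also includes momentum methods, Adam and learned primal-dual schemes. Training on independent problems is unrestricted.

We use the following form of Gordon's inequality [19].

**Theorem 2.2 ([20]).** *Let $\mathcal W\subset\mathbb R^d$ and $\mathcal A\subset\mathbb R^n$ be compact, let $\psi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. Put*
$$\mathcal P=\min_{w\in\mathcal W}\max_{\alpha\in\mathcal A}\{\alpha^\top Gw+\psi(w,\alpha)\},\qquad \mathcal P'=\min_{w\in\mathcal W}\max_{\alpha\in\mathcal A}\{\|w\|\,g^\top\alpha+\|\alpha\|\,g'^\top w+\psi(w,\alpha)\}.$$
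*Then $\mathbb P(\mathcal P<t)\le2\mathbb P(\mathcal P'\le t)$ for all $t$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathcal P>t)\le2\mathbb P(\mathcal P'\ge t)$.*

Our second tool is the conditioning technique of Bolthausen [17] and Bayati and Montanari [18], in a form that needs no regularity of the method. Reveal $\mathsf S$ for free. After orthonormalizing and padding the queries, round $j$ asks for $G\mathsf V_j$ and then for $G^\top\mathsf U_j$. The blocks have deterministic widths at most $q$, and both $[\mathsf V_1,\mathsf V_2,\dots]$ and $[\mathsf U_1,\mathsf U_2,\dots]$ have orthonormal columns.

Let $V_j$ and $U_j$ be the spans of the first $j$ blocks. Append one column $\mathsf V_{N+1}$ so that the $w$-part of $\hat x$ lies in $V=V_{N+1}$, and put $U=U_N$. With fresh standard Gaussian matrices $\tilde{\mathsf G}_j,\tilde{\mathsf H}_j$, define
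$$\mathsf G_j=P^\perp_{U_{j-1}}G\mathsf V_j+P_{U_{j-1}}\tilde{\mathsf G}_j,\qquad \mathsf H_j=P^\perp_{V_j}G^\top\mathsf U_j+P_{V_j}\tilde{\mathsf H}_j,$$
$$\Gamma=\sum_{j\le N+1}\mathsf G_j\mathsf V_j^\top,\qquad H=\sum_{j\le N}\mathsf H_j\mathsf U_j^\top .$$
Here $P_E$ and $P_E^\perp$ are the orthogonal projections onto $E$ and its complement.

**Lemma 2.3.** *Each $\mathsf G_j$ and $\mathsf H_j$ is standard Gaussian and independent of the history preceding it. The following hold uniformly over bounded $\theta$, bounded $b\ge0$, bounded $w,w'\in V$, and $u\in U$ with $\|u\|_n$ bounded.*

*(a) $\|Gw-\Gamma w-H^\top w\|_n=o(1)$ and $\|G^\top u-\Gamma^\top u-Hu\|/n=o(1)$.*

*(b) $\|H^\top H/n-\delta P_U\|_{\rm op}=o(1)$.*

*(c) $\|P^\perp_{U_j}H^\top w\|_n\le\sqrt\delta\,\|P^\perp_{V_{j+1}}w\|+o(1)$ for $0\le j\le N$.*

*(d) The empirical law of the rows of $(\mathsf S,\Gamma w,\Gamma w')$ is within $2$-Wasserstein distance $o(1)$ of the law of $(S,g^\top w,g^\top w')$, where $g\sim N(0,I_d)$ is independent of $S$.*

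*(e) For $1\le j\le N$ and $p=\|P^\perp_{V_j}w\|$, the vector*
$$\zeta=\varphi_b(\mathsf S\theta+\Gamma w)-\mathbb E_Z\,\varphi_b(\mathsf S\theta+\Gamma P_{V_j}w+pZ)$$
*satisfies $\|P_{U_j}\zeta\|_n=o(1)$.*

*Proof.* Suppose the subspaces queried so far are $U'$ and $V'$. By induction, $P_{U'}^\perp GP_{V'}^\perp$ is conditionally a standard Gaussian map from $V'^\perp$ to $U'^\perp$. Indeed, the next query reveals one orthogonal block of this map, and the complementary block is independent of it. This proves the first assertion.

Removing the blocks one at a time gives
$$G=\sum_{j\le N+1}P^\perp_{U_{j-1}}\mathsf G_j\mathsf V_j^\top+\sum_{j\le N}\mathsf U_j\mathsf H_j^\top P^\perp_{V_j}+P_U^\perp GP_V^\perp .$$
For $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. This gives (b) and $\|\Gamma\|_{\rm op}\le2\sqrt n$ w.h.p. It also shows that $P_{U_{j-1}}\mathsf G_j$ and $P_{V_j}\mathsf H_j$ have norm $o(\sqrt n)$, which gives (a). Since $P^\perp_{U_j}H^\top=\sum_{i>j}\mathsf U_i\mathsf H_i^\top$ and $V_{j+1}\subseteq V_i$ for $i>j$, we get $\|P^\perp_{U_j}H^\top P_{V_{j+1}}\|_{\rm op}=o(\sqrt n)$. Together with (b), this proves (c).

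For (d), first fix the coordinate vectors $(\mathsf V_i^\top w)_i$ and $(\mathsf V_i^\top w')_i$. The rows are then bounded linear images of independent copies of $(S,Z,Z')$. Hence the expected Wasserstein distance given $\mathsf S$ is $o(1)$, uniformly in the coordinates. This distance is Lipschitz in $(\mathsf G_i)_i$ with a constant of order $n^{-1/2}$, so a deviation of fixed size has probability exponentially small in $n$. The coordinates admit nets of any fixed mesh with $e^{o(n)}$ points. A union bound and the bound on $\|\Gamma\|_{\rm op}$ prove (d).

For (e), condition on the history up to the choice of $\mathsf U_j$. Fix $\theta$, $b$, the coordinates of $w$, and $u\in U_j$ with $\|u\|_n=1$. Then $\mathbb E_n[u\zeta]$ is a centered function of $(\mathsf G_i)_{i>j}$ with Lipschitz constant of order $n^{-1/2}$. W.h.p., $\zeta$ is Lipschitz in $\theta$, $b$ and the coordinates of $w$ for the norm $\|\cdot\|_n$, with a bounded constant. The same net argument applies. ∎

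By (d), empirical averages converge for test functions of at most quadratic growth that are continuous almost everywhere for the limiting law. Passing to subsequences shows that the convergence is uniform over the compact parameter ranges used below. Under $\mathbb E$ or $\mathbb P$, a symbol such as $\xi$ denotes the scalar limit of the vector with the same name.

## 3. Main Results

We first split the suboptimality of an arbitrary output into three asymptotically nonnegative terms. We then show that they cannot all be small after few rounds.

For $b>0$, let $W_b=(1-b,1)$. With $T$ uniform on $[0,1]$, the Moreau envelope of the hinge is
$$\ell_b(t)=\mathbb E\ell(t+bT)=\max_{0\le\alpha\le1}\{\alpha(1-t)-b\alpha^2/2\},$$
and the maximizer is $\varphi_b(t)/b$. For real $t,z$ and $r=z-\varphi_b(t)$, expanding the square gives
$$\ell(t+z)=\ell_b(t)-\frac{z^2}{2b}+Q_b(t,z),\tag{3.1}$$
where
$$Q_b(t,z)=\frac{r^2}{2b}+\begin{cases}(1-t-r)_+,&t\ge1,\\[2pt] \frac{1-t}{b}\,r_++\frac{t-1+b}{b}\,(-r)_+,&t\in W_b,\\[2pt] (r+t-1+b)_+,&t\le1-b.\end{cases}\tag{3.2}$$
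Put $a(t)=\operatorname{dist}(t,\mathbb R\setminus W_b)$. Using $|r|\le r^2/(4b)+b$ for the upper bound, we obtain
$$\frac{r^2/2+a(t)|r|}{b}\ \le\ Q_b(t,z)\ \le\ \frac{r^2}{b}+b\,\mathbf 1\{\operatorname{dist}(t,W_b)\le b\}.\tag{3.3}$$

Next let $\xi=\langle S,\theta\rangle+\sqrt s\,Z$. Its law is an equal mixture of $N(m\theta_1\pm\theta_2,\theta_1^2+s)$. Define
$$L(\theta,s,b)=\mathbb E\ell(\xi+bT),\qquad \gamma(\theta,s,b)=\mathbb E[2T\,\mathbf 1\{\xi+bT<1\}],$$
and let $\rho(\theta,s,b)$ be the density of $\xi+bT$ at $1$. When $\theta_1\neq0$, these functions extend smoothly to a neighborhood of $(\theta,0,0)$. They satisfy
$$\partial_sL=\rho/2,\qquad\partial_bL=-\gamma/2,\qquad \mathbb P(\xi\in W_b)=b\rho,\qquad \mathbb E\varphi_b(\xi)^2=b^2\gamma .$$

We have $F(x)=L(\theta,\|w\|^2,0)\ge\mathbb E(-\xi)_+\ge c\|x\|$. The function $F$ is convex and even in each of $\theta_2$ and $w$, and its $\theta_1$-derivative at the origin is $-m$. It therefore has a minimizer $x^\circ=(\theta^\circ,0)$ with $\theta_1^\circ>0$ and $\theta_2^\circ=0$.

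Let $\rho_0,\gamma_0>0$ be the values of $\rho,\gamma$ at $(\theta^\circ,0,0)$. Then $\nabla^2F(x^\circ)=\rho_0\operatorname{diag}((\theta_1^\circ)^{-2},1,\dots,1)$, and $cI\preceq\nabla^2F\preceq CI$ on a ball of radius $c$ about $x^\circ$. For $\theta$ near $\theta^\circ$ and $0\le s\le1$, the density of $\xi$ is at most $C$ everywhere and at least $c$ on $[0,2]$. We use these density bounds repeatedly.

**Lemma 3.1 (Scalar problem).** *There exist $\theta_*=\theta^\circ+O(\delta)$, $b_*=\delta/\rho_0+O(\delta^2)$ and $\sigma_*>0$ with $\sigma_*^2=\delta\gamma_0/\rho_0^2+O(\delta^2)$ such that, at $(\theta_*,\sigma_*^2,b_*)$,*
$$\nabla_\theta L=0,\qquad \mathbb P(\xi\in W_{b_*})=\delta,\qquad \mathbb E\varphi_{b_*}(\xi)^2=\delta\sigma_*^2.\tag{3.4}$$
*Put $\beta=b_*/\sigma_*$ and*
$$\Phi(\theta,\sigma)=\mathbb E\ell\big(\langle S,\theta\rangle+\sigma(Z+\beta T)\big)-\frac{\delta\sigma}{2\beta},\qquad\Phi_*=\Phi(\theta_*,\sigma_*).$$
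*At distance $t$ from $(\theta_*,\sigma_*)$, we have $\Phi-\Phi_*\ge c\min\{t,t^2\}$. If $t\le c$, then also $\Phi-\Phi_*\le Ct^2$.*

*Proof.* Substitute $b=\delta\hat b$ and $s=\delta\hat s$. The system becomes $\nabla_\theta L=0$, $\hat b\rho=1$, $\hat s=\hat b^2\gamma$. At $\delta=0$ it has the solution $(\theta,\hat b,\hat s)=(\theta^\circ,1/\rho_0,\gamma_0/\rho_0^2)$. The Jacobian there is block triangular with invertible diagonal blocks, so the implicit function theorem gives (3.4) and the expansions.

The function $\Phi$ is convex, and $\partial_\sigma\Phi=\sigma\rho-\beta\gamma/2-\delta/(2\beta)$. By (3.4), $\sigma_*\rho=\beta\gamma=\delta/\beta$, so $(\theta_*,\sigma_*)$ is stationary. The Hessian of $\Phi$ is continuous in $(\theta,\sigma,\beta)$ and positive definite at $(\theta^\circ,0,0)$. Since $\beta\asymp\sqrt\delta$, both bounds hold on a ball of fixed radius. Convexity extends the lower one. ∎

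Part (a) of the next lemma is a standard application of Theorem 2.2; compare [21].

**Lemma 3.2 (Decomposition of the error).**

*(a) $\min f=\Phi_*+o(1)$. For fixed $0<\varepsilon\le c$, w.h.p. every $x$ with $f(x)\le\min f+\varepsilon$ satisfies $\|(\theta,\|w\|)-(\theta_*,\sigma_*)\|\le C\sqrt\varepsilon$.*

*(b) For $w\in V$, put $\sigma=\|w\|$, $b=\beta\sigma$, $\xi=\mathsf S\theta+\Gamma w$ and $z=H^\top w$. Uniformly over bounded $x$ with $\sigma$ bounded away from zero,*
$$f(x)-\min f=\big[\Phi(\theta,\sigma)-\Phi_*\big]+\frac{\delta\sigma^2-\|z\|_n^2}{2b}+\mathbb E_nQ_b(\xi,z)+o(1),\tag{3.5}$$
*and each of the three terms is at least $-o(1)$.*

*Proof.* Write $f_0(x)=\max_{\alpha\in[0,1]^n}\mathbb E_n[\alpha(1-Ax)]$. Fix $(\theta,\sigma)$, condition on $\mathsf S$, and apply Theorem 2.2 on the sphere $\|w\|=\sigma$. In the auxiliary problem one direction of $w$ is best for all $\alpha$. Its value is therefore
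$$\max_{\alpha\in[0,1]^n}\big\{\mathbb E_n[\alpha(1-\bar\xi)]-\sigma\sqrt\delta\,\|\alpha\|_n\big\}+o(1),\qquad\bar\xi=\mathsf S\theta+\sigma g.\tag{3.6}$$
Since $\sqrt\delta\|\alpha\|_n\le\beta\|\alpha\|_n^2/2+\delta/(2\beta)$, this is at least $\Phi(\theta,\sigma)-o(1)$. As $f_0$ is $C$-Lipschitz w.h.p., a finite net in $(\theta,\sigma)$ gives $f_0(x)\ge\Phi(\theta,\|w\|)-o(1)$ uniformly on bounded sets. On a sphere of large constant radius we thus have $f_0\ge2>1=f_0(0)$. By convexity, $f_0\ge2$ outside it as well.

For the upper bound, take $\theta=\theta_*$ and the ball $\|w\|\le\sigma_*$. The auxiliary value is at most (3.6) with $\sigma=\sigma_*$. By (3.4) and Cauchy–Schwarz, $\sigma_*\sqrt\delta\|\alpha\|_n\ge\mathbb E_n[\alpha\varphi_{b_*}(\bar\xi)]-o(1)$. So the auxiliary value is at most $\mathbb E\ell(\bar\xi+\varphi_{b_*}(\bar\xi))+o(1)$, which is $\Phi_*+o(1)$ by (3.1). Since $f\ge f_0$, and $f=f_0+o(1)$ on bounded sets, (a) follows from Lemma 3.1.

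For (b), Lemma 2.3(a) gives $f(x)=\mathbb E_n\ell(\xi+z)+o(1)$. Now apply (3.1) and Lemma 2.3(d). The sign of the middle term follows from Lemma 2.3(b). ∎

**Theorem 3.3 (Lower bound for learned optimizers).** *Every $N$-round method satisfies $f(\hat x)-\min f\ge cR_N(\delta)$ w.h.p.*

*Proof.* Let $\varepsilon=c_0R_N(\delta)\le c_0\delta$, where $c_0$ is small and is chosen last. Suppose that $f(\hat x)-\min f\le\varepsilon$. We reach a contradiction outside an event of vanishing probability.

Use the notation of Lemma 3.2(b) for $\hat x=(\theta,w)$. Write $\varphi=\varphi_b$, $W=W_b$, $r=z-\varphi(\xi)$, and
$$p_j=\|P^\perp_{V_j}w\|,\qquad\text{so that }p_{N+1}=0 .$$
Lemma 3.2(a) gives $\sigma\asymp\sqrt\delta$ and $b=b_*(1+O(\sqrt{\varepsilon/\delta}))\asymp\delta$. Consequently
$$\mathbb P(\xi\in W)=b\rho\ge\delta-C\sqrt{\varepsilon\delta}.\tag{3.7}$$
Each term in (3.5) is at most $2\varepsilon$. We combine the second with Lemma 2.3(c) at $j=0$, and the third with (3.3). This yields
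$$p_1\ge c\sqrt\delta,\qquad \mathbb E_n\big[r^2/2+a(\xi)|r|\big]\le2b\varepsilon.\tag{3.8}$$

*Step 1: one round.* Fix $j\le N$ and let $p=p_j$. In the scalar limit, $\xi=\xi'+pZ$, where $\xi'$ corresponds to $\mathsf S\theta+\Gamma P_{V_j}w$. Put $v=\mathbb E\operatorname{Var}(\varphi(\xi)\mid\xi')$, and let $\zeta$ be as in Lemma 2.3(e).

By Lemma 2.3(d), both $\|\zeta\|_n^2$ and $\mathbb E_n[\varphi(\xi)\zeta]$ equal $v+o(1)$. By parts (c) and (e), $\mathbb E_n[z\zeta]\le\sqrt{\delta v}\,p_{j+1}+o(1)$. Therefore
$$\sqrt{\delta v}\;p_{j+1}\ \ge\ v-\mathbb E_n|r\zeta|-o(1).\tag{3.9}$$
Let $\pi=\mathbb P(\xi\in W\mid\xi')$. Cauchy–Schwarz and Gaussian integration by parts give
$$v\ge\mathbb E\big(\mathbb E[Z\varphi(\xi)\mid\xi']\big)^2=p^2\,\mathbb E\pi^2.\tag{3.10}$$

*Step 2: a coarse recursion.* If $\xi'\in[1-\max\{p,b\},1]$, then $\pi\ge c\min\{1,b/p\}$. Hence $v\ge c\,bp\min\{p,b\}$. By (3.8), $\mathbb E_n|r\zeta|\le2\sqrt{b\varepsilon v}+o(1)$. Substituting into (3.9), we obtain constants $c_1\le1\le C_1$ with
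$$p_{j+1}\ge c_1\sqrt{p_j\min\{p_j,\delta\}}-C_1\sqrt\varepsilon.\tag{3.11}$$
This is trivial for $p_j\le\sqrt\varepsilon$. For larger $p_j$, the number $v$ is bounded away from zero, so the $o(1)$ terms can be absorbed.

*Step 3: a recursion with leading constant one.* Let $\tau=(\delta\varepsilon)^{1/3}$. We claim that, for some $C_2\ge1$,
$$p_{j+1}\ge p_j\,(1-C_2p_j/\delta)\qquad\text{whenever }p_j\ge\tau.\tag{3.12}$$
We may assume $p\le c\delta$, since otherwise the right side is negative for large $C_2$.

Let $\tilde\xi=\xi'+pZ'$ and $D=\operatorname{dist}(\xi,\partial W)$. Given $(Z,Z')$, the variable $D$ has density at most $C$. Thus
$$\mathbb E\pi(1-\pi)=\mathbb P(\xi\in W,\ \tilde\xi\notin W)\le\mathbb P(D\le p|Z-Z'|)\le Cp .$$
Also $\sqrt{\varepsilon\delta}=\tau^{3/2}\le p$. So (3.7) and (3.10) give
$$v\ge p^2(\delta-Cp)\ge\delta p^2/2.\tag{3.13}$$

The function $\varphi$ is $1$-Lipschitz and constant on each side of $W$, and $a(\xi)=D$ inside $W$. Hence
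$$|\varphi(\xi)-\varphi(\tilde\xi)|\le a(\xi)+(p|Z-Z'|-D)_+ .$$
Averaging over $Z'$ and using Jensen's inequality, we get
$$\mathbb E(|\zeta|-a(\xi))_+^2\le\mathbb E(p|Z-Z'|-D)_+^2\le Cp^3 .$$
The pointwise inequality $|r\zeta|\le a|r|+r^2/2+(|\zeta|-a)_+^2/2$ and (3.8) now give $\mathbb E_n|r\zeta|\le C(\delta\varepsilon+p^3)\le Cp^3$. By (3.9), $p_{j+1}\ge\sqrt{v/\delta}-Cp^3/\sqrt{\delta v}$. Inserting (3.13) proves (3.12).

*Step 4: the first $N_\delta$ rounds.* Let $M=\min\{N,N_\delta\}$. Define a decreasing sequence by $\bar p_1=c\sqrt\delta$, with $c$ from (3.8), and
$$\bar p_{j+1}=\tfrac{c_1}2\sqrt{\bar p_j\min\{\bar p_j,\delta\}}.$$
Let $j_0$ be the first index with $\bar p_{j_0}<\delta$, and let $c_2=\min\{c,c_1^2/4\}$. Induction gives $\bar p_j\ge c_2\delta^{1-2^{-j}}$ for $j\le j_0$. In particular $c_2\delta^{-2^{-j_0}}<1$, so $j_0\ge N_\delta-C$. Each later step loses only the factor $c_1/2$. Hence
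$$\bar p_{M+1}\ge c\,\delta^{1-2^{-M-1}}.$$
Since $\varepsilon\le c_0\delta^{2-2^{-M}}$, a small $c_0$ ensures $C_1\sqrt\varepsilon\le\bar p_{M+1}$. Then (3.11) gives $p_j\ge\bar p_j$ for all $j\le M+1$. If $N\le N_\delta$, this contradicts $p_{N+1}=0$.

*Step 5: the remaining rounds.* Let $k=N-N_\delta\ge1$. We know that $p_{N_\delta+1}\ge c_3\delta$ for a constant $c_3$, and that $\varepsilon\le ec_0\delta^2/(1+k)^3$. Put $C_3=\max\{1/c_3,\,4C_2/c_1\}$. Take $c_0$ so small that $C_1\sqrt\varepsilon\le c_1\delta/(4C_2)$ and $\tau\le\delta/(C_3(1+k))$.

If $p_j\ge\delta/(2C_2)$, then (3.11) gives $p_{j+1}\ge\delta/C_3$. If $\tau\le p_j<\delta/(2C_2)$, then (3.12) gives $\delta/p_{j+1}\le\delta/p_j+2C_2$. By induction,
$$p_{N_\delta+1+i}\ge\frac{\delta}{C_3(1+i)},\qquad 0\le i\le k .$$
At $i=k$ this again contradicts $p_{N+1}=0$. ∎

**Remark 3.4.** The leading constant in (3.12) equals one because $\mathbb P(\xi\in W_{b_*})=\delta$ exactly. This identity is what rules out a linear rate. Since the suboptimality is nonnegative, the theorem also bounds the limit inferior of its expectation, and hence the unrolled training loss used in [1].

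### 3.1. Random Initialization

A learned method may start wherever it likes, whereas the SVM experiments in [1] start at a Gaussian point. This costs one round.

**Theorem 3.5.** *Let $x_0\sim N(0,I_{d+2})$ be independent of $A$. If the first round consists only of the products $Ax_0$ and $A^\top\alpha(x_0)$, then $f(\hat x)-\min f\ge cR_{N-1}(\delta)$ w.h.p.*

*Proof.* Repeat the preceding proof with $\varepsilon=c_0R_{N-1}(\delta)$. Write $x_0=(\theta_0,w_0)$. Now $\mathsf V_1=w_0/\|w_0\|$, and $U_1$ is spanned by $\alpha(x_0)$. Since $\|w_0\|\to\infty$, the vector $\alpha(x_0)$ differs from $\mathbf 1\{\Gamma\mathsf V_1<0\}$ in $o(n)$ coordinates. By Lemma 2.3(d), the fraction of coordinates with $\alpha(x_0)=0$ and $\xi<1-b$ is at least
$$\tfrac12\mathbb P(\langle S,\theta\rangle<0)-\mathbb P(\sigma|Z|>1/2)-o(1)\ge c .$$
On these coordinates $\varphi(\xi)=b$, while every vector of $U_1$ vanishes. Hence $\|P^\perp_{U_1}z\|_n\ge cb-\|r\|_n\ge c\delta$. Lemma 2.3(c) gives $p_2\ge c\sqrt\delta$. Steps 4 and 5 now apply with all indices shifted by one. ∎

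## 4. Learned Mirror Maps Attaining the Bound

We now run (1.1) with $\Psi=F$ and $t_k=1$. Since $F$ depends only on $(\theta,\|w\|)$, its backward map reduces to a convex problem in three variables. As in [1, Theorem 3.1], we allow inexact steps and measure their error in the dual space.

**Theorem 4.1 (The population risk as mirror potential).** *Fix $K\ge1$, and let $C$ and $\delta_0$ depend also on $K$. Suppose each $x_{k+1}$ is computed from $x_k$, $\nabla f(x_k)$ and random numbers independent of $A$, and that w.h.p.*
$$\|\nabla F(x_{k+1})-\nabla F(x_k)+\nabla f(x_k)\|\le K\delta,\qquad0\le k<N.\tag{4.1}$$
*Then w.h.p.*
$$f(x_N)-\min f\le\begin{cases}C\delta^{2-2^{-N}}&\text{if }x_0=x^\circ,\\ C\delta^{2-2^{1-N}}&\text{if }x_0\sim N(0,I_{d+2})\text{ is independent of }A.\end{cases}$$

*Proof.* This is an $N$-round method with $q=1$. Write $x_k=(\theta_k,w_k)$ and
$$\alpha_k=\alpha(x_k),\qquad \xi_k=\mathsf S\theta_k+\Gamma w_k,\qquad\bar\alpha_k=\mathbf 1\{\xi_k<1\}.$$
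Then $w_k\in V$ for $k\le N$, and $\alpha_k\in U$ for $k<N$. For $k<N$, define $e_k$ by
$$\nabla F(x_k)-\nabla f(x_k)=(0,\,H\alpha_k/n)+e_k .$$

*Step 1: structure of the iterates.* We show that $\|e_k\|\le M\delta$ for a constant $M\ge K$. In this step the constants $C$ do not depend on $M$, and $\delta_0$ is small in terms of $M$.

Given $x_0$, the three coordinates of $\nabla f_0(x_0)$ in $\mathbb R^2\times V_1$ are averages of independent variables with bounded variance. Their means are the coordinates of $\nabla F(x_0)\in\mathbb R^2\times V_1$. The remaining component is $-P^\perp_{V_1}G^\top\alpha_0/n=-H\alpha_0/n+o(1)$. The ridge gradient is $o(1)$. Thus $e_0=o(1)$.

Suppose $\|e_{k-1}\|\le M\delta$. By (4.1) and Lemma 2.3(b), $\|\nabla F(x_k)\|\le2\sqrt\delta$, so $\|x_k-x^\circ\|\le C\sqrt\delta$. Comparing components in $\nabla F=(\nabla_\theta L,\rho w)$ gives
$$\theta_k=\theta^\circ+O(M\delta),\qquad w_k=\frac{H\alpha_{k-1}}{n\rho_0}+O(M\delta),\qquad \Big\|H^\top w_k-\frac{\delta}{\rho_0}\alpha_{k-1}\Big\|_n\le CM\delta^{3/2}.\tag{4.2}$$
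By Lemma 2.3(a), $Ax_k=\xi_k+(\delta/\rho_0)\alpha_{k-1}+z'$ with $\|z'\|_n\le CM\delta^{3/2}$.

Put $t=2M^{2/3}\delta/\rho_0$ and $\psi=\min\{1,t/|\xi_k-1|\}$. Wherever $\alpha_k\ne\bar\alpha_k$, we have $|\xi_k-1|\le t/2+|z'|$. Consequently
$$|\alpha_k-\bar\alpha_k|\le\psi^2+2|z'|\psi/t .$$
Let $X$ be either the all-ones vector or $\mathsf S\theta'+\Gamma w'$ for a unit vector $(\theta',w')\in\mathbb R^2\times V$. Given $Y$, the limit of $(X,\xi_k)$ is Gaussian with bounded parameters, and $\xi_k$ has variance at least $c$. So $\mathbb E[1+X^2\mid\xi_k]$ times the density of $\xi_k$ is bounded. This gives $\mathbb E[(1+X^2)\psi^2]\le Ct$. By Cauchy–Schwarz, uniformly in $X$,
$$\mathbb E_n\big[|X|\,|\alpha_k-\bar\alpha_k|\big]\le Ct+C\|z'\|_n/\sqrt t\le CM^{2/3}\delta.\tag{4.3}$$

Lemma 2.3(d) gives $(\mathsf S^\top\bar\alpha_k,\Gamma^\top\bar\alpha_k)/n=-\nabla F(x_k)+o(1)$. Indeed, both sides lie in $\mathbb R^2\times V$, and their inner products with its unit vectors agree uniformly up to $o(1)$. For $k<N$, Lemma 2.3(a) then gives
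$$e_k=\big(\mathsf S^\top(\alpha_k-\bar\alpha_k),\ \Gamma^\top(\alpha_k-\bar\alpha_k)\big)/n+o(1).$$
By (4.3), $\|e_k\|\le CM^{2/3}\delta\le M\delta$ for large $M$. We fix such an $M$ and absorb it into $C$. Thus (4.2) and $\|\alpha_k-\bar\alpha_k\|_n^2\le C\delta$ hold for $1\le k\le N$.

*Step 2: the active set stabilizes.* Let $\Lambda_k=\|\alpha_k-\alpha_{k-1}\|_n^2\le1$. By (4.2), $\|x_{k+1}-x_k\|\le C(\sqrt{\delta\Lambda_k}+\delta)$ for $1\le k<N$.

For $x,x'$ near $x^\circ$, the limiting margins $\xi,\xi'$ lie on different sides of $1$ with probability at most $C\|x-x'\|$. To see this, condition on $Y$ and write $\xi'-\xi=\lambda(\xi-1)+X'$, with $X'$ independent of $\xi$ and $|\lambda|+\mathbb E|X'|\le C\|x-x'\|\le1/2$. A change of side forces $|\xi-1|\le2|X'|$, and $\xi$ has bounded density.

It follows that
$$\Lambda_{k+1}\le C(\sqrt{\delta\Lambda_k}+\delta).$$
Starting from $\Lambda_1\le1$, induction gives $\Lambda_N\le C\delta^{1-2^{1-N}}$, with $C$ independent of $N$. If $x_0=x^\circ$, then $\alpha_0=\bar\alpha_0$ and $\Lambda_1\le C\sqrt\delta$, so $\Lambda_N\le C\delta^{1-2^{-N}}$.

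*Step 3: the objective.* It remains to bound each term of (3.5) at $x_N$ by $C\delta(\Lambda_N+\delta)$.

For $k\ge1$ we have $\|\alpha_k\|_n^2=\gamma_0+O(\delta)$, while $\|\alpha_0\|_n^2$ tends to $\gamma_0$ or to $1/2$. In every case $\|\alpha_{N-1}\|_n^2=\gamma_0+O(\Lambda_N+\delta)$. Hence (4.2) and Lemma 3.1 give $\sigma\asymp\sqrt\delta$ and
$$|\sigma-\sigma_*|\le C(\sqrt\delta\,\Lambda_N+\delta),\qquad |b-\delta/\rho_0|\le C(\delta\Lambda_N+\delta^{3/2}).$$
By Lemma 3.1, the first term is at most $C(\delta\Lambda_N^2+\delta^2)$.

By Lemma 2.3(b) and (4.2),
$$\delta\sigma^2-\|z\|_n^2=\delta\operatorname{dist}(w_N,\operatorname{range}H)^2+o(1)\le C\delta^3 .$$
So the second term is at most $C\delta^2$.

Finally, compare $z$ successively with $(\delta/\rho_0)\alpha_{N-1}$, $b\alpha_{N-1}$, $b\bar\alpha_N$ and $\varphi_b(\xi_N)$. The last two differ only where $\xi_N\in W_b$. We obtain $\|z-\varphi_b(\xi_N)\|_n\le C\delta\sqrt{\Lambda_N+\delta}$, and (3.3) bounds the third term. ∎

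The population risk can be replaced by a network whose weights are simply the training samples. Let $a_1,\dots,a_{nJ}$ be the rows of $J$ independent copies of $A$, and put
$$\Psi(x)=\Psi_0(x)+\frac{\|x\|^2}{2n},\qquad\Psi_0(x)=\frac1{nJ}\sum_{i=1}^{nJ}\big(1-\langle a_i,x\rangle\big)_+ .$$
This is a ReLU ICNN with one hidden layer, plus a small quadratic term.

**Corollary 4.2.** *Fix an integer $J\ge\delta^{-1}\log(1/\delta)$. The iteration (1.1) with this $\Psi$, with $t_k=1$, and with any measurable subgradient selection as forward map satisfies both bounds of Theorem 4.1.*

*Proof.* Let $n'=nJ$. Halfspaces cut out at most $(Cn'/d)^{d+3}$ subsets of the $a_i$. The unit sphere has a $1/2$-net of size $5^{d+2}$. W.h.p., $\sum_i\langle a_i,e\rangle^2\le Cn'$ for all unit vectors $e$. Symmetrization in probability, Hoeffding's inequality and a union bound therefore give, w.h.p.,
$$\sup_x\Big\|\frac1{n'}\sum_ia_i\mathbf 1\{\langle a_i,x\rangle<1\}-\mathbb E\big[a_1\mathbf 1\{\langle a_1,x\rangle<1\}\big]\Big\|\le C\sqrt{\frac{\delta\log(J/\delta)}J}\le C\delta .$$
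Thus $\Psi_0-F$ is $C\delta$-Lipschitz. Every subgradient of $\Psi_0$ is then within $C\delta$ of a subgradient of $F$ at the same point. The first inequality with $J=1$ shows that $f_0-F$ is $C\sqrt{\delta\log(1/\delta)}$-Lipschitz.

Suppose that $\|x_k\|=o(n)$ and that $F$ is differentiable at $x_k$. Both hold for $k=0$. Then the dual point $\eta_k=\nabla\Psi(x_k)-\nabla f(x_k)$ has norm at most $C\sqrt{\delta\log(1/\delta)}$. The point $x_{k+1}$ minimizes $\Psi-\langle\eta_k,\cdot\rangle$. Comparing with the origin and using $F(x)\ge c\|x\|$ gives $\|x_{k+1}\|\le C$.

Since $\eta_k\in\partial\Psi(x_{k+1})$, the function $F$ has a subgradient at $x_{k+1}$ within $C\delta$ of $\eta_k$. Hence $x_{k+1}$ lies in the ball about $x^\circ$ on which $F$ is smooth. This continues the induction and proves (4.1) with $K=C$. ∎

**Remark 4.3.** For $N\le N_\delta+O(1)$, these bounds match Theorems 3.3 and 3.5. In this model and range, deeper potentials, learned step-sizes, momentum and inconsistent backward maps can together improve the error by at most a constant factor.

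## 5. Attaining the Bound at Long Horizons

We now show that the cubic factor in $R_N$ is also sharp. We use incremental message passing, introduced by Montanari [22] and adapted to Gaussian point clouds in [23, 24]. It turns a martingale into an algorithm. The work lies in choosing the terminal value of the martingale.

**Theorem 5.1.** *For every $N$ there is an $N$-round method with $q=1$ such that $f(\hat x)-\min f\le CR_N(\delta)$ w.h.p.*

*Proof.* We show that, for every integer $k\ge16$, any $N\ge N_\delta+Ck$ rounds suffice for error $C\delta^2/k^3$. Corollary 4.2 covers the remaining values of $N$.

Put $b=b_*$, $\varphi=\varphi_b$, $W=W_b$ and $h=b/k$. Let $B$ be a Brownian motion independent of $S$, and let $\sigma$ be close to $\sigma_*$, to be fixed in Step 2. For $0\le p\le\sigma$, put
$$\xi(p)=\langle S,\theta_*\rangle+B_{\sigma^2-p^2},\qquad\xi=\xi(0).$$
Let $\mathcal F(p)$ be generated by $(\xi(t))_{t\ge p}$. Thus $p$ is the standard deviation still to be revealed.

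*Step 1: the terminal value.* Let $X$ be independent and symmetric, with $\mathbb P(X>t)=\frac12(1+t)^{-4}$ for $t\ge0$. Put $\tilde\varphi(t)=\mathbb E\varphi(t+hX)$. Since $\varphi(t)=(1-t)_+-(1-b-t)_+$,
$$\tilde\varphi(t)-\varphi(t)=\omega(|1-t|)-\omega(|1-b-t|),\qquad\omega(y)=\tfrac h6(1+y/h)^{-3}.$$
For $1\le i\le i_1=\lfloor\log_2(k/8)\rfloor$, define
$$I_i=1-2^ih\,[1,\tfrac32],\qquad I_i^+=1-2^ih\,[\tfrac78,\tfrac{13}8],\qquad r_i=\frac{8^{-i}h}{100},\qquad t_i=\frac{r_i}3 .$$
The intervals $I_i^+$ are disjoint and lie in $(1-b/4,1)$. At a point $1-y\in I_i^+$ we have
$$\tilde\varphi-\varphi\ge\omega(y)-\omega(3y)\ge r_i,\qquad -1\le\tilde\varphi'\le-0.98.\tag{5.1}$$
Let $\kappa_i$ be the odd function that equals $t$ on $[0,r_i]$, equals $2r_i-t$ on $[r_i,2r_i]$, and vanishes beyond $2r_i$. Set
$$u=\tilde\varphi(\xi)+\sum_{i=1}^{i_1}\mathbf 1\{\xi(t_i)\in I_i\}\,\kappa_i\big(\xi-\xi(t_i)\big).$$
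The $i$th summand has size at most $r_i$ and vanishes unless $\xi\in I_i^+$. Its mean given $\mathcal F(t_i)$ is zero.

*Step 2: its cost.* Let $r=u-\varphi(\xi)$ and $D=\operatorname{dist}(\xi,\partial W)$. By (5.1), $|r|\le2\omega(D)$. Moreover, $r\ge0$ when $\xi\ge1-b/2$, and $r\le0$ otherwise. With these signs, (3.2) gives $Q_b(\xi,u)\le(r^2/2+D|r|)/b$. Since $D$ has bounded density,
$$\mathbb E|r|\le Ch^2,\qquad\mathbb EQ_b(\xi,u)\le Ch^3/b.\tag{5.2}$$
In particular $\mathbb Eu^2=\mathbb E\varphi(\xi)^2+O(bh^2)$.

As a function of $\sigma^2$, the quantity $\mathbb E\varphi(\xi)^2-\delta\sigma^2$ vanishes at $\sigma_*^2$ and has derivative $-\delta+O(b^2)$. By continuity, we can choose $\sigma$ so that
$$\mathbb Eu^2=\delta\sigma^2,\qquad|\sigma^2-\sigma_*^2|\le Ch^2 .$$
By (3.4), the function $s\mapsto L(\theta_*,s,b)-\delta s/(2b)$ is stationary at $\sigma_*^2$, with value $\Phi_*$. Hence (3.1) and (5.2) give
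$$\mathbb E\ell(\xi+u)\le\Phi_*+Ch^4+Ch^3/b\le\Phi_*+C\delta^2/k^3.\tag{5.3}$$

*Step 3: its conditional variance.* Let $v(p)=\mathbb E\operatorname{Var}(u\mid\mathcal F(p))$ and $\chi_i=\mathbf 1\{\xi(t_i)\in I_i\}\kappa_i'(\xi-\xi(t_i))$. We apply Itô's representation to each summand of $u$, conditionally on $\mathcal F(t_i)$ for the $i$th. The Itô isometry gives
$$v(p)=\int_0^p2t\,\eta(t)\,dt,\qquad\eta(t)=\mathbb E\Big(\mathbb E\Big[\tilde\varphi'(\xi)+\sum_{i:\,t_i>t}\chi_i\ \Big|\ \mathcal F(t)\Big]\Big)^2 .$$

Put $\pi_t=\mathbb P(\xi+hX\in W\mid\mathcal F(t))$, so that $\eta(t)=\mathbb E\pi_t^2$ for $t\ge t_1$. The variable $X$ is centered with finite variance. Taylor expansion of the density and (3.4) therefore give $\mathbb E\pi_t=\delta+O(bh^2)$.

Suppose $t'=\max\{t,h\}\le b$. The symmetric variable $tZ+hX$ has density at least $c/t'$ on $[-2t',0]$. So $c\le\pi_t\le1/2$ when $\xi(t)\in[1,1+t']$, and hence $\mathbb E\pi_t(1-\pi_t)\ge ct'$. Moreover, $\mathbb E\pi_t^2$ is nonincreasing in $t$, and $\pi_t\le b/t$. It follows that
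$$\mathbb E\pi_t^2\le\delta-c\min\{\max\{t,h\},b\},\qquad\mathbb E\pi_t^2\le2\delta b/t.\tag{5.4}$$

For $t<t_1$, we use Jensen's inequality and the disjoint supports of the $\chi_i$:
$$\eta(t)\le\mathbb E\pi_0^2+\sum_{i:\,t_i>t}\mathbb E\big[2\tilde\varphi'(\xi)\chi_i+\chi_i^2\big].$$
Given $\xi(t_i)\in I_i$, we have $\chi_i=1$ with probability $\mathbb P(|Z|<3)>0.99$. In that case the bracket is at most $-0.96$, by (5.1). It is always at most $3$. So the $i$th expectation is at most $-\frac12\mathbb P(\xi(t_i)\in I_i)\le-c2^ih$.

Integrating these bounds, we obtain
$$\frac{v(p)}{\delta}\le\begin{cases}C\delta p&\text{for all }p,\\ p^2\big(1-c\min\{\max\{p,h\}/b,\,1\}\big)&\text{for all }p,\\ p^2\,(1-c\,2^i/k)&\text{for }p\le t_i.\end{cases}\tag{5.5}$$

*Step 4: the schedule.* Put $p_1=\sigma$ and $p_{j+1}^2=v(p_j)/\delta$. This sequence decreases strictly by (5.5). It is positive because $u=\tilde\varphi(\xi)$ is strictly decreasing in $\xi$ on $\{\xi>1\}$.

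The first line of (5.5) gives $p_j\le C\delta^{1-2^{-j}}$, so $p_{N_\delta}\le C\delta$. By the second line, $O(1)$ further steps reach $b$. After that, $b/p_j$ increases by at least $c$ per step, so $O(k)$ steps reach $t_1\asymp b/k$. By the third line, $O(k2^{-i})$ steps lead from $t_i$ to $t_{i+1}$. Summing over $i$,
$$p_N\le t_{i_1}\le Cb/k^4\qquad\text{for }N\ge N_\delta+Ck.\tag{5.6}$$

Let $u_0=0$, $u_j=\mathbb E[u\mid\mathcal F(p_j)]$ and $\tau_j=p_j^2-p_{j+1}^2$. The increments $u_j-u_{j-1}$ are orthogonal and have second moments $\delta\tau_j$. For $j=1$, this uses $\mathbb Eu^2=\delta\sigma^2$.

*Step 5: the method.* The method builds $n$ copies of the path $\xi(\cdot)$, one per sample. Its first product with $A$ gives $\xi(p_1)=A(\theta_*,0)$. The padding vector $\mathsf V_1$ is arbitrary, and its product is never used.

In round $j$, knowing the paths up to $p_j$, the method computes $u_j\in\mathbb R^n$. It queries the unit vector $\mathsf U_j$ along $P^\perp_{U_{j-1}}(u_j-u_{j-1})$, and takes $\mathsf V_{j+1}$ to be the unit vector along $P^\perp_{V_j}G^\top\mathsf U_j$. At the start of the next round it queries $\mathsf V_{j+1}$ and forms $\mathsf G_{j+1}$, drawing $\tilde{\mathsf G}_{j+1}$ itself. It sets
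$$\xi(p_{j+1})=\xi(p_j)+\sqrt{\tau_j}\,\mathsf G_{j+1}$$
and fills in the paths with independent Brownian bridges. The output is $\hat x=(\theta_*,w)$, where $w=\sum_{j\le N}\sqrt{\tau_j}\,\mathsf V_{j+1}$. The vector $\xi(p_{N+1})$ is needed only for the analysis.

By Lemma 2.3, the $n$ paths are independent and have the intended law. The law of large numbers gives $\mathsf U_j=(u_j-u_{j-1})/\sqrt{n\delta\tau_j}+o(1)$. Also $\mathsf V_{j+1}=\mathsf H_j/\sqrt d+o(1)$. Hence $w=Hu_N/(n\delta)+o(1)$, and Lemma 2.3(b) gives $\|H^\top w-u_N\|_n=o(1)$. Since $\mathsf S\theta_*+\Gamma w=\xi(p_{N+1})$, Lemma 2.3(a) and Jensen's inequality give
$$f(\hat x)=\mathbb E\ell\big(\xi(p_{N+1})+u_N\big)+o(1)\le\mathbb E\ell(\xi+u)+\mathbb E|u-u_N|+o(1).$$

Let $(\xi',u')$ be a conditionally independent copy of $(\xi,u)$ given $\mathcal F(p_N)$. Since $p_N\le t_{i_1}$, the two copies share all the values $\xi(t_i)$. The function $\tilde\varphi$ has total variation $b$, the $\kappa_i$ are $1$-Lipschitz, and the $I_i$ have total length at most $b$. The density bound therefore gives
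$$\mathbb E|u-u_N|\le\mathbb E|u-u'|\le Cb\,\mathbb E|\xi-\xi'|\le Cbp_N .$$
Combining this with (5.3), (5.6) and Lemma 3.2(a) completes the proof. ∎

## 6. Discussion and Conclusions

For two Gaussian classes, small $\delta$ and fixed $N$, the best error of a learned SVM solver as $n\to\infty$ is of order $R_N(\delta)$. Equivalently, reaching accuracy $\varepsilon\le c\delta^2$ takes
$$N_\delta+\Theta\big((\delta^2/\varepsilon)^{1/3}\big)$$
rounds. For horizons up to $N_\delta+O(1)$, this answers the question of [1] about the best mirror map for this class. Up to constant factors in the error, the population risk is an optimal potential and the unit step-size is an optimal schedule.

The results count rounds of access to the instance and treat other computation as free. In particular, the exact backward map in Corollary 4.2 is itself a large convex problem, while that of $F$ is three-dimensional. The results also do not cover horizons that grow with $n$, or non-Gaussian features such as those used in [1].

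The method of Section 5 uses the individual margins, which a subgradient oracle does not return. For mirror descent beyond $N_\delta$ iterations, our bounds leave the error between $c\delta^2/(1+N-N_\delta)^3$ and $C\delta^2$. Whether some mirror map and step-size schedule attains the cubic rate remains open.
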